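# The Value of Magnitude Feedback in Online Conformal Inference Is One Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal inference usually updates its threshold from one bit, which records whether the last prediction set covered. Several recent methods regard this bit as a bottleneck and also use the magnitude of the error. We determine how much any such method can gain when the shape of the score distribution is unrestricted apart from a density bound. Every algorithm that observes the scores can be converted into one that observes only coverage bits. On every quantile path where the original guarantees average conditional coverage error $\varepsilon$, the converted algorithm guarantees $O(\varepsilon\log(1/\varepsilon)+1/T)$. It needs no drift model, independence or density lower bound. A second conversion preserves the excess quantile loss up to a logarithmic factor. The logarithm is necessary in both results: on a class of paths that we construct, magnitudes improve the minimax error by a factor of order $\log T$. We also characterize the minimax coverage error of an arbitrary drift class, up to this factor, by a truncated metric entropy.

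## 1 Introduction

Prediction sets are useful only while they stay calibrated, and calibration is hard to maintain when the data drift. Adaptive conformal inference (Gibbs & Candès, 2021) enlarges the set after a miss and shrinks it after a success. In threshold form, this is subgradient descent on the quantile loss, and it uses one bit of each nonconformity score.

Discarding the rest of the score appears wasteful. Wu et al. (2025) add an error-magnitude term to the update, and Hu et al. (2026) add an estimate of the score distribution. Anonymous (2027) lists coarse binary feedback first among three bottlenecks of the standard update and designs a hybrid loss to remove it. These works analyze particular algorithms and leave the underlying question open: *which guarantees can be obtained from magnitudes but not from coverage bits?*

Matching rates for one drift model would not settle this question, since magnitudes might help under another model or help in adapting to an unknown one. We therefore compare all algorithms on all quantile paths. We prove the following.

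- **Coverage.** Any algorithm can be simulated from coverage bits, with average error $\varepsilon$ becoming $O(\varepsilon\log(1/\varepsilon)+1/T)$ on all paths simultaneously (Theorem 5.1).
- **Efficiency.** The excess quantile loss, and hence the excess interval score, can be simulated within a logarithmic factor (Theorem 5.2).
- **Tightness.** Neither logarithm can be removed (Theorem 5.3).
- **Minimax rates.** One entropy functional governs every drift class under both kinds of feedback. Up to further logarithms, this remains true for independent scores (Theorem 5.4).

Section 2 gives the setting and earlier work. Section 3 introduces the probe distributions behind the conversion, Section 4 describes the algorithm, and Section 5 states the guarantees. Section 6 discusses their scope. All proofs are in the appendices.

## 2 Background

### 2.1 Problem Setup

Fix a horizon $T\ge2$, a range $R\ge1$ and a miscoverage level $\alpha\in(0,1)$. Write
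$$p=1-\alpha,\qquad v=\alpha(1-\alpha),\qquad \operatorname{clip}_w(z)=\max(-w,\min(z,w)).$$
Logarithms without a subscript are natural.

In round $t$, the algorithm sees a covariate $x_t$ and chooses a threshold $q_t\in[-\infty,\infty]$. Its prediction set consists of the responses with score at most $q_t$. The realized score is $s_t\in\mathbb R$, and the coverage bit is $y_t=\mathbf 1\{s_t\le q_t\}$.

A **score-feedback** algorithm computes $q_t$ from $x_{1:t}$ and $s_{1:t-1}$. A **one-bit** algorithm computes it from $x_{1:t}$ and $y_{1:t-1}$. Either may use independent randomness.

A **stream** is a process $(x_t,\theta_t,s_t)$ with a filtration in which $x_t,\theta_t$ are $\mathcal F_{t-1}$-measurable and $s_t$ is $\mathcal F_t$-measurable. The conditional distribution function $F_t$ of $s_t$ given $\mathcal F_{t-1}$ must satisfy two conditions:

1. $F_t$ is $1$-Lipschitz.
2. $F_t(\theta_t)=p$, with $\theta_t\in[0,R]$.

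After rescaling, the first condition is Assumption 5.2 of Anonymous (2027). We call $\theta=\theta_{1:T}$ the *quantile path*.

We use two losses:
$$\ell^{\rm cov}_t(q)=|F_t(q)-p|,\qquad \ell^{\rm Q}_t(q)=\int_{\theta_t}^q(F_t(z)-p)\,dz .$$
The first is the conditional coverage error. The second is the conditional excess quantile loss. For absolute-residual scores it equals $\alpha/2$ times the excess interval score.

For either loss, the **risk profile** of an algorithm $A$ is
$$\mathcal R_A(x,\theta)=\sup\ \mathbb E\sum_{t=1}^T\ell_t(q_t),$$
where the supremum is over streams whose covariates and quantile path equal the fixed sequences $x,\theta$. Any guarantee that depends only on the covariates and the path, for example through path length or smoothness, is an upper bound on this function. Expectations of $\mathcal R_A$ are read as outer expectations when necessary.

### 2.2 Online Conformal Inference

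Liang et al. (2026) obtain nearly minimax rates for cumulative conditional coverage error using score feedback, for independent data with change points or bounded distributional variation. Gui et al. (2026) determine the cost of enforcing long-run coverage when the scores are i.i.d. Coverage bits are known to suffice for tracking a slowly moving quantile (Belitser & Serra, 2013). Each of these results concerns a specified model.

For worst-case quantile-loss regret on individual sequences, linearization gives a classical reduction to the subgradient, and so to one bit (see Rakhlin et al., 2015). That argument does not cover risk profiles. Coverage error is not convex, and the excess quantile loss along a true quantile path can be far below the worst-case regret. Nor is an equivalence automatic: in noiseless contextual search, Liu et al. (2021) show an unbounded gap between full and binary feedback.

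### 2.3 Related Techniques

Our update combines several known ideas:

- probabilistic bisection (Horstein, 1963; Paes Leme et al., 2022);
- defensive forecasting (Vovk et al., 2005);
- product weights (Cesa-Bianchi et al., 2007);
- online chaining (Cesa-Bianchi & Lugosi, 1999; Gaillard & Gerchinovitz, 2015).

Running a learner on artificial data to obtain experts or a prior appears in Ben-David et al. (2009) and Beimel et al. (2013). Our entropy lower bounds use the information method of Yang & Barron (1999), and our separation uses list decoding with side information (Guruswami, 2003). The new ingredients are the probes, the way their guarantees are combined across scales, and the separating class.

## 3 Probe Distributions

### 3.1 Definition

Take a center $q\in[0,R]$, a density $\lambda\in[0,1]$ and a width $w>0$ with $\lambda w\le v/2$. For a tilt $|u|\le\lambda w$, the **probe** is the following mixture of three uniform laws.

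| Interval | $[-w-1,-w]$ | $[q-w,q+w]$ | $[R+w,R+w+1]$ |
|---|---|---|---|
| Mass | $p-\lambda w+u$ | $2\lambda w$ | $\alpha-\lambda w-u$ |

A draw is described by a *seed*, which records the interval chosen and the relative position inside it. The *null* probe has $u=0$, and its seed law does not depend on $q$. The probe *aimed at* $\theta\in[0,R]$ has $u=\lambda\operatorname{clip}_w(q-\theta)$.

### 3.2 Mathematical Properties

**Lemma 3.1 (Basic Properties).** *Let $m=\min(|q-\theta|,w)$. The probe aimed at $\theta$ has the following properties.*

1. *Its density is at most $1$, and for $z\in[0,R]$ its distribution function is*
$$F(z)=p+\lambda\big[\operatorname{clip}_w(z-q)-\operatorname{clip}_w(\theta-q)\big].$$
*In particular, $F(\theta)=p$.*
2. *The losses at its center are $\ell^{\rm cov}(q)=\lambda m$ and $\ell^{\rm Q}(q)=\lambda m^2/2$.*
3. *The Kullback–Leibler divergence of its seed law from the null seed law is at most $2\lambda^2m^2/v$.*

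If the center follows an algorithm's threshold, the algorithm therefore gains information only by incurring loss. An accurate algorithm must then come close to the true path with non-negligible probability even when it is fed null noise.

**Theorem 3.2 (Priors from Noise).** *Fix a score-feedback algorithm $A$ and an admissible pair $(\lambda,w)$. There are a law $\pi$ on seed sequences $\omega$ and maps $f_t(\omega,x_{1:t})\in[0,R]$ with the following property. For every $(x,\theta)$ there is a law $\rho=\rho^{x,\theta}$ such that, with $m_t=\min(|f_t-\theta_t|,w)$,*
$$\mathbb E_\rho\sum_t\lambda m_t\le2\mathcal R_A^{\rm cov}(x,\theta),\qquad \mathbb E_\rho\sum_t\lambda m_t^2\le4\mathcal R_A^{\rm Q}(x,\theta),$$
$$\mathrm{KL}(\rho\|\pi)\le\frac{2\lambda^2}{v}\,\mathbb E_\rho\sum_tm_t^2 .$$

Neither $\pi$ nor $f_t$ uses a real score. A single probe is not enough, because it controls errors only after truncation at $w$.

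## 4 One-Bit Online Conformal Inference

We convert $A$ into a deterministic one-bit algorithm in three stages. There is one version for each loss.

### 4.1 Scale-Balancing Mechanism

Apply Theorem 3.2 at levels $j=0,\dots,J$ with the parameters below. This gives priors $\pi_j$ and forecasts $f^j_t$, with a separate seed sequence for each level. The table also fixes learning rates $\eta_j$ and a test function $\psi$.

| Version | $\lambda_j$ | $w_j$ | $\eta_j$ | $J$ | $\psi(z)$ |
|---|---|---|---|---|---|
| Coverage | $1$ | $2^{-j}v/2$ | $w_j$ | $\lceil\log_2T\rceil$ | $\operatorname{clip}_1(Tz)$ |
| Quantile | $2^{-j}$ | $2^{j}v/2$ | $\lambda_j$ | $\lceil\log_2(6TR^2/v)\rceil$ | $z$ |

### 4.2 Chaining Mechanism

Set $g_t^{J+1}=0$. For $j=J,\dots,0$, define $g^j_t$ as follows.

- **Coverage:** $g^j_t$ is the projection of $g_t^{j+1}$ onto $[f^j_t-2w_j,\,f^j_t+2w_j]$.
- **Quantile:** $g^j_t$ is the projection of $f_t^j$ onto $[g^{j+1}_t-w_j,\,g^{j+1}_t+w_j]$.

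In the first rule, each level has an insensitive zone and acts only when the incoming forecast lies outside it. Under either rule, $g_t^j$ lies in $[0,R]$ and depends only on $x_{1:t}$ and the seeds of levels $j,\dots,J$.

Define $h^j_t(q)=\psi(q-g^j_t)-\psi(q-g^{j+1}_t)$. Then
$$\psi(q-g_t^0)=\psi(q)+\sum_{j=0}^Jh^j_t(q),\qquad |\eta_jh_t^j(q)|\le\tfrac14. \tag{1}$$

### 4.3 Threshold Update

Let $e_t=y_t-p$, $G_t=\sum_{i\le t}e_i$ and $\Pi_j=\pi_j\otimes\dots\otimes\pi_J$. Define
$$W^j_t=\prod_{i\le t}\big(1+\eta_jh^j_i(q_i)e_i\big),\qquad \bar h^j_t(q)=\frac{\mathbb E_{\Pi_j}[W^j_{t-1}h^j_t(q)]}{\mathbb E_{\Pi_j}[W^j_{t-1}]},$$
and let $\Phi_t=\psi+\sum_j\bar h^j_t$. Given a parameter $\beta\in(0,\infty]$, choose $q_t$ as the smallest solution of
$$\Phi_t(q_t)=-G_{t-1}/\beta. \tag{2}$$

In the quantile version, $\Phi_t(q)-q$ is constant, so (2) has a unique solution. In the coverage version, $\Phi_t$ is continuous, equals $-1$ for $q\le-1/T$, and equals $1$ for $q\ge R+1/T$. We therefore use (2) when $|G_{t-1}|<\beta$. We set $q_t=-\infty$ when $G_{t-1}\ge\beta$, and $q_t=+\infty$ when $G_{t-1}\le-\beta$.

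## 5 Theoretical Analysis

### 5.1 Simulation Analysis

**Theorem 5.1 (Coverage Simulation).** *Let $A$ be any score-feedback algorithm. On every stream, with $r=\mathbb E\,\mathcal R^{\rm cov}_A(x_{1:T},\theta_{1:T})$, the coverage version satisfies*
$$\mathbb E\sum_{t=1}^T\ell_t^{\rm cov}(q_t)\le\frac{33}{v}\,r\log_2\frac{4T}{r}+5+\frac{T}{2\beta},$$
*where the first term is $0$ if $r=0$. Moreover, $|G_t|\le\beta+1$ for all $t$ on every score sequence.*

Taking $\beta=\infty$ and $r=\varepsilon T$ gives the bound in the abstract. The algorithm does not know $r$, so it inherits the adaptivity of $A$ across paths. The covariates and the path may be random and may depend on the past.

Taking $\beta=\sqrt T$ adds an assumption-free long-run coverage guarantee of order $T^{-1/2}$, at cumulative cost $O(\sqrt T)$. This exchange agrees in order with the one established by Gui et al. (2026).

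**Theorem 5.2 (Efficiency Simulation).** *Let $A$ be any score-feedback algorithm and let $L=\log_2(24TR^2/v)$. On every stream, with $r=\mathbb E\,\mathcal R_A^{\rm Q}(x_{1:T},\theta_{1:T})$, the quantile version satisfies*
$$\mathbb E\sum_{t=1}^T\ell_t^{\rm Q}(q_t)\le\frac{276}{v}\,Lr+2+\frac T{2\beta}.$$
*Moreover, $|G_t|\le\beta(L+1)R+1$ on every score sequence in $[0,R]$.*

### 5.2 Tightness Analysis

**Theorem 5.3 (Logarithmic Separation).** *Fix $\alpha$ and $R=1$. For every sufficiently large integer $k$, let $T=2^{7k}$ and $r=2^{4k}$. There is a class $\Theta\subseteq\{0,1\}^T$ for which the following hold, for both losses and without covariates.*

1. *Some score-feedback algorithm has expected cumulative loss at most $65r$ on every stream with a fixed path in $\Theta$.*
2. *Every one-bit algorithm has expected cumulative loss at least $\sqrt v\,kr/640$ on some stream with independent scores and a fixed path in $\Theta$.*

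Here $k$ is proportional to both $\log T$ and $\log(T/r)$. The logarithms in Theorems 5.1 and 5.2 are therefore optimal in order for fixed $\alpha$ and $R$.

Each path in $\Theta$ superposes $k$ sparse codewords. A one-bit learner can be made to pay for each codeword separately. With scores, a stream that makes one codeword expensive also reveals the others.

### 5.3 Minimax Analysis

Consider any nonempty class $\Theta\subseteq[0,R]^T$, without covariates. Let $N_w(r)$ be the least number of closed balls of radius $r$, centered in $[0,R]^T$, that cover $\Theta$ in the metric
$$\mathsf d_w(\theta,\theta')=\sum_t\min(|\theta_t-\theta'_t|,w).$$
Define the *entropy radius*
$$\mathcal E=\inf\{r>0:\ \log N_w(r)\le wr\ \text{ for all }0<w\le v/2\}.$$

Let $V_{\rm score}$ and $V_{\rm bit}$ be the minimax cumulative coverage errors over $\Theta$ under the two kinds of feedback. Let $V_{\rm ind}\le V_{\rm score}$ be the score-feedback value when the scores must be independent.

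**Theorem 5.4 (Entropy Characterization).** *For every such $\Theta$,*
$$\frac v{24}\,\mathcal E\le V_{\rm score}\le V_{\rm bit}\le\frac{33}v\,\mathcal E\log_2\frac{4T}{\mathcal E}+5,$$
*and*
$$\mathcal E\le\frac{1152}v\lceil\log_2(RT)\rceil^2\max(V_{\rm ind},1).$$

For any sequence of classes, vanishing average error is thus attainable from scores if and only if it is attainable from bits. Both are equivalent to $\mathcal E=o(T)$. Since $\mathcal E$ is invariant under permutations of time, reordering the rounds changes the minimax error by at most a logarithmic factor and an additive constant.

## 6 Conclusion

For guarantees expressed through the quantile path, the largest possible advantage of error magnitudes over coverage bits is of logarithmic order. Three limits of this statement should be kept in view.

- The risk profile is a worst case over distributional shapes. The theorems do not bound the gain from a known or stable shape.
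- The results concern magnitudes as feedback. If past scores predict the next quantile, as in autoregressive models, they should be included in $x_t$ for both algorithms.
- The conversion integrates over simulated runs of $A$. We do not claim that it is computationally efficient, and whether an efficient conversion exists is open.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

The masses are nonnegative because $2\lambda w\le v\le\min(\alpha,p)$. The three intervals have disjoint interiors, and each carries density at most $1$. For $z\in[0,R]$,
$$F(z)=p-\lambda w+u+\lambda\big(w+\operatorname{clip}_w(z-q)\big),$$
which gives part 1.

As $z$ moves from $q$ toward $\theta$, the quantity $|F(z)-p|$ falls linearly from $\lambda m$ to $0$ over a distance $m$ and then stays at $0$. This gives part 2.

Bounding KL by the $\chi^2$ divergence gives part 3:
$$\frac{u^2}{p-\lambda w}+\frac{u^2}{\alpha-\lambda w}\le2u^2\Big(\frac1p+\frac1\alpha\Big)=\frac{2\lambda^2m^2}v.\qquad\square$$

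### A.2 Proof of Theorem 3.2

**Step 1: Removing randomness.** Both losses are nonnegative, nonincreasing to the left of $\theta_t$, and nondecreasing to its right. Clipping the output of $A$ to $[0,R]$ therefore cannot increase either loss.

Let $\bar A$ output the lower median of the clipped output over the internal randomness of $A$, with $x_{1:t}$ and $s_{1:t-1}$ held fixed. With probability at least $1/2$, the clipped output equals this median or lies beyond it as seen from $\theta_t$. On every stream, the expected loss of $\bar A$ is thus at most twice that of $A$.

**Step 2: Simulation.** Given $\omega$ and $x$, define $f_t=\bar A(x_{1:t},\tilde s_{1:t-1})$ recursively, where $\tilde s_t$ is the score with seed $\omega_t$ and center $f_t$. Let $\pi$ be the law of independent null seeds. Under $\rho$, draw $\omega_t$, given the past, from the probe centered at $f_t$ and aimed at $\theta_t$.

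By Lemma 3.1(1), the scores $\tilde s_t$ under $\rho$ form a stream with covariates $x$ and path $\theta$. Step 1 and Lemma 3.1(2) give the two loss bounds. The chain rule for KL and Lemma 3.1(3) give the third bound. $\square$

## B Proofs of the Simulation Theorems

### B.1 A Common Inequality

Let $\Delta_t=F_t(q_t)-p=\mathbb E[e_t\mid\mathcal F_{t-1}]$ and $m_t^j=\min(|f^j_t-\theta_t|,w_j)$. Define
$$c^j_t=\begin{cases}m^j_t&\text{(coverage)},\\ \lambda_j(m^j_t)^2&\text{(quantile)},\end{cases}\qquad c_t=\sum_jc^j_t.$$

Let $\tilde{\mathbb E}$ denote expectation when the stream is drawn first and the seeds are then drawn from $\rho=\bigotimes_j\rho_j^{x,\theta}$. Write $\mathrm{KL}_j=\mathrm{KL}(\rho_j^{x,\theta}\|\pi_j)$. Suppose that numbers $D_j$ satisfy
$$\tilde{\mathbb E}\sum_tc^j_t\le D_j,\qquad \mathbb E\,\mathrm{KL}_j\le2\eta_jD_j/v, \tag{3}$$
and put $D=\sum_jD_j$.

In both versions, $\lambda_j^2(m_t^j)^2\le\eta_jc^j_t$. Theorem 3.2 therefore gives (3) with $D_j=\min(2r,Tw_j)$ in the coverage version and $D_j=4r$ in the quantile version.

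**Lemma B.1.** *Under (3),*
$$\tilde{\mathbb E}\sum_t\psi(q_t-g^0_t)\Delta_t\le\frac{8D}v+\frac98\,\tilde{\mathbb E}\sum_{t,j}\eta_jh^j_t(q_t)^2+\frac T{2\beta}.$$

*Proof.* **Step 1: One level.** Fix $j$, abbreviate $h_t=h^j_t(q_t)$, and set
$$M=\exp\Big(\eta_j\sum_th_t(\Delta_t-e_t)-\frac{\eta_j^2}8\sum_th_t^2\Big).$$
For fixed seeds, $h_t$ is $\mathcal F_{t-1}$-measurable, and $e_t$ lies in an interval of length one. Hoeffding's lemma gives $\mathbb EM\le1$. By Fubini and Jensen, $\mathbb E\log\mathbb E_{\Pi_j}M\le0$.

By (1) and the bound $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\log W^j_T+\log M\ge\eta_j\sum_th_t\Delta_t-\tfrac98\eta_j^2\sum_th_t^2 .$$
Telescoping gives
$$\log\mathbb E_{\Pi_j}W^j_T=\sum_t\log\big(1+\eta_j\bar h^j_t(q_t)e_t\big)\le\eta_j\sum_t\bar h^j_t(q_t)e_t .$$

For each realization of the stream, apply the Donsker–Varadhan inequality
$$\mathbb E_\rho\phi\le\sum_{i\ge j}\mathrm{KL}_i+\log\mathbb E_{\Pi_j}\exp(\phi)$$
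to $\phi=\log W_T^j$ and to $\phi=\log M$. This step is pathwise, so $\rho$ may depend on the whole stream. Adding the two bounds and taking expectations yields
$$\tilde{\mathbb E}\sum_th_t\Delta_t\le\frac2{\eta_j}\sum_{i\ge j}\mathbb E\,\mathrm{KL}_i+\frac98\eta_j\tilde{\mathbb E}\sum_th_t^2+\mathbb E\sum_t\bar h_t^j(q_t)e_t .$$

**Step 2: Summing the levels.** Since $\sum_{j\le i}1/\eta_j\le2/\eta_i$, the divergence terms total at most $8D/v$. Add the identity $\mathbb E\sum_t\psi(q_t)\Delta_t=\mathbb E\sum_t\psi(q_t)e_t$ and use (1). It remains to bound $\sum_t\Phi_t(q_t)e_t$.

**Step 3: Using the update.** In every round, $e_t\big(\Phi_t(q_t)+G_{t-1}/\beta\big)\le0$. This is an equality under (2). When $q_t=\pm\infty$, it follows from the forced sign of $e_t$. Hence
$$\sum_t\Phi_t(q_t)e_t\le-\frac1\beta\sum_te_tG_{t-1}=\frac{\sum_te_t^2-G_T^2}{2\beta}\le\frac T{2\beta}.\qquad\square$$

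### B.2 Proof of Theorem 5.1

Steps 1–3 concern a single round, whose index we omit. Write $\ell=\ell^{\rm cov}$.

**Step 1: Corrections are rare.** Suppose $j<J$ and $g^j\ne g^{j+1}$. Then $|f^j-g^{j+1}|>2w_j$, while $|g^{j+1}-f^{j+1}|\le2w_{j+1}=w_j$. Thus $|f^j-f^{j+1}|>w_j$.

One of these two forecasts is then farther than $w_j/2=w_{j+1}$ from $\theta$, so $m^j+m^{j+1}\ge w_j/2$. Since $|h^j|\le2$, and $h^j=0$ when $g^j=g^{j+1}$,
$$\sum_j\eta_j(h^j)^2\le8\sum_{j<J}(m^j+m^{j+1})+4w_J\le16c+\frac1{2T}.$$

**Step 2: The chain is accurate.** We claim that $\ell(g^0)\le2c/v+1/T$. Let $i$ be the smallest level with $|f^i-\theta|>w_i$, and let $i=J+1$ if there is none.

If $i=0$, then $\ell(g^0)\le1=2m^0/v$.

If $i\ge1$, then $|g^{i-1}-\theta|\le3w_{i-1}$. The remaining projections are onto intervals that contain $\theta$, so
$$\ell(g^0)\le|g^0-\theta|\le3w_{i-1}.$$
The last quantity equals $6m^i\le2c/v$ when $i\le J$, and is at most $1/T$ when $i=J+1$.

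**Step 3: Comparing losses.** For every $q\in[-\infty,\infty]$ and every real $g$,
$$\ell(q)\le\psi(q-g)(F(q)-p)+2\ell(g)+2/T. \tag{4}$$
By symmetry, assume $F(q)\ge p$. If $q\ge g+1/T$, the first term on the right equals $\ell(q)$. Otherwise $\ell(q)\le\ell(g)+1/T$, and the first term is at least $-\ell(q)$. In both cases (4) follows.

**Step 4: Combining the bounds.** Apply (4) with $g=g^0_t$, followed by Lemma B.1 and Steps 1–2. Since $v\le1/4$,
$$\mathbb E\sum_t\ell_t(q_t)\le\Big(\frac{12}v+18\Big)D+5+\frac T{2\beta}\le\frac{33D}{2v}+5+\frac T{2\beta}.$$
Here $r\le T$ and $D\le\sum_{j\ge0}\min(2r,2^{-j}T/8)$. If $r=0$, then $D=0$. Otherwise, at most $\log_2(T/r)$ indices have $2^{-j}T/8>2r$, and the other terms sum to at most $4r$. Hence $D\le2r\log_2(4T/r)$.

Finally, $G$ changes by at most one per round, and its increment has the opposite sign to $G_{t-1}$ whenever $|G_{t-1}|\ge\beta$. Thus $|G_t|\le\beta+1$. $\square$

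### B.3 Proof of Theorem 5.2

**Step 1: Structure of the chain.** Fix a round, and call level $j$ *bad* if $|f^j-\theta|>w_j/3$. Since $w_J\ge3R$, level $J$ is not bad and $g^J=f^J$. Let $i$ be the largest bad level, and let $i=-1$ if there is none.

For $i<j<J$,
$$|f^j-f^{j+1}|\le m^j+m^{j+1}\le w_j.$$
Downward induction gives $g^j=f^j$ for all $j>i$. If $i\ge0$, we also have $c\ge\lambda_iw_i^2/9=vw_i/18$.

**Step 2: Size of the corrections.** We bound $\sum_j\eta_j(h^j)^2$ in three parts.

- Levels $i<j<J$ contribute at most $\sum_{j<J}(2c^j+4c^{j+1})\le6c$.
- Levels $j\le i$, if there are any, contribute at most $\sum_{j\le i}\lambda_jw_j^2\le vw_i\le18c$.
- Level $J$ contributes at most $\lambda_JR^2\le1/T$.

The total is at most $24c+1/T$.

**Step 3: Accuracy.** We have $\ell^{\rm Q}(g)\le\min\{|g-\theta|^2/2,\,|g-\theta|\}$. If $i=-1$, this gives $\ell^{\rm Q}(g^0)\le c/2$. Otherwise,
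$$\ell^{\rm Q}(g^0)\le w_{i+1}/3+\sum_{j\le i}w_j\le3w_i\le54c/v .$$

**Step 4: Combining the bounds.** Convexity gives $\ell^{\rm Q}_t(q_t)\le(q_t-g_t^0)\Delta_t+\ell_t^{\rm Q}(g_t^0)$. By Lemma B.1,
$$\mathbb E\sum_t\ell_t^{\rm Q}(q_t)\le\Big(\frac{62}v+27\Big)D+2+\frac T{2\beta}\le\frac{69D}v+2+\frac T{2\beta},$$
and $D=4r(J+1)\le4rL$.

Finally, (2) gives $|q_t+G_{t-1}/\beta|\le(J+1)R\le LR$. For scores in $[0,R]$, the increment $e_t$ therefore has the opposite sign to $G_{t-1}$ whenever $|G_{t-1}|>\beta(L+1)R$. This proves the bound on $G_t$. $\square$

## C Proof of Theorem 5.3

Throughout, $k$ is sufficiently large in terms of $\alpha$, and $o(\cdot)$ refers to $k\to\infty$.

### C.1 Construction of the Class

For $i=1,\dots,k$, set
$$\gamma=2^{-k},\qquad b_i=2^{3k-i},\qquad n_i=2^{5k+i},\qquad T_i=n_i/\gamma .$$
Put $T_0=0$ and $I_i=\{T_{i-1}+1,\dots,T_i\}$. Then $T_k=T$, $n_ib_i=r^2$ and $n_i/2\le\gamma|I_i|\le n_i$.

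Level $i$ has $2^{b_i}$ codewords. Each codeword $z$ receives a set $S_z\subseteq[T_i]$ that includes each round with probability $\gamma$, with all choices independent.

For $t\le T_i$ and $a\in\{0,1,\alpha,\alpha-1\}^t$, call a level-$i$ codeword $z$ **exceptional for $a$** if
$$\Big|\sum_{l\le t}a_l\big(\mathbf 1\{l\in S_z\}-\gamma\big)\Big|>2\sqrt{\gamma b_i}\,\|a\|_2+2b_i .$$
We fix a choice of the sets with two properties.

- **(P1)** For every level-$i$ codeword $z$ and every $j\le i$, we have $0.9\gamma|I_j|\le|S_z\cap I_j|\le1.1\gamma|I_j|$.
- **(P2)** For every $i$ and $a$, fewer than $T$ level-$i$ codewords are exceptional for $a$.

Both hold with probability tending to one. For (P1), Chernoff's inequality bounds each failure probability by $2\exp(-2^{5k}/300)$, and there are at most $k^22^{b_1}$ cases.

For (P2), Bernstein's inequality shows that a given codeword is exceptional for a given $a$ with probability at most $2\exp(-2b_i)$. By independence, the probability that at least $T$ codewords are exceptional is at most
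$$\big(2^{b_i+1}\exp(-2b_i)\big)^T\le\exp(-b_iT).$$
There are at most $k4^{T+1}$ pairs $(i,a)$, and $b_i\ge4^k$, so a union bound applies.

Let $\Theta$ consist of the paths $\theta_t=\mathbf 1\{t\in\bigcup_iS_{z_i}\}$, with one codeword $z_i$ from each level.

### C.2 Upper Bound with Score Feedback

Fix a stream with such a path. Define
$$\mu_t=\mathbf 1\{0<s_t\le1\},\qquad \nu_t=\alpha-\mathbf 1\{s_t>1\},\qquad d_t=F_t(1)-F_t(0).$$
The conditional means of $\mu_t$ and $\nu_t$ are $d_t$ and $d_t(1-\theta_t)$. A threshold $f\in\{0,1\}$ has coverage error $d_t\mathbf 1\{f\ne\theta_t\}$.

**Step 1: Experts with short advice.** An expert adopts sets over time. It predicts $f_t=1$ if $t$ lies in a previously adopted set, and $f_t=0$ otherwise. It records $a_t=\mu_t(1-f_t)$.

For each level $i$, the expert's advice is either empty or specifies a time $\tau\le T_i$, one of the two vectors $a_{1:\tau}$ and $\nu_{1:\tau}$, and a rank below $T$. After round $\tau$, the expert lists in a fixed order the level-$i$ codewords that are exceptional for that vector. It adopts the set of the codeword with the given rank, if there is one. The number of experts is $N\le(2T^2+1)^k$, so $\log N=O(k^2)$.

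Now consider a procedure that knows the true codewords. It adopts $S_{z_i}$ at the first time $\tau_i\le T_i$ at which $z_i$ is exceptional for either vector. By (P2), its actions on any realization can be recorded as advice. By induction on $t$, the expert with that advice makes the same predictions.

We analyze this realization-dependent expert, for which $f_t\le\theta_t$. Put $t_i=\tau_i-1$, or $t_i=T_i$ if $S_{z_i}$ is never adopted. Define
$$X=\sum_t\mu_t\mathbf 1\{f_t\ne\theta_t\}=\sum_ta_t\theta_t,\qquad Z_t=\sum_{l\le t}\mu_l(1-\theta_l).$$

**Step 2: Using the first vector.** We have $\|a_{1:t}\|_2^2=\sum_{l\le t}a_l\le Z_t+X$. The codeword $z_i$ is not exceptional for $a_{1:t_i}$, and $a$ vanishes on $S_{z_i}$ after adoption. By the AM–GM inequality,
$$\sum_{l\in S_{z_i}}a_l\le2\gamma(Z_{t_i}+X)+3b_i+1 .$$
Summing over $i$ and using $2k\gamma\le1/2$ gives
$$X\le4\sum_i\gamma Z_{t_i}+8\sum_ib_i. \tag{5}$$

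**Step 3: Using the second vector.** Let
$$\zeta=\max_t\Big|\sum_{l\le t}\nu_l-Z_t\Big|+\sum_i\max_t\Big|\sum_{l\le t,\ l\in S_{z_i}}\nu_l\Big| .$$
Each of these $k+1$ processes is a martingale with increments bounded by one. Doob's inequality gives $\mathbb E\zeta\le2(k+1)\sqrt T$.

Put $U_t=(\gamma Z_t-2b_1-\zeta)_+$. For $t\le t_i$, the codeword $z_i$ is not exceptional for $\nu_{1:t}$. Therefore
$$U_t\le2\sqrt{\gamma b_it}\qquad\text{for all }t\le t_i.$$

**Step 4: Counting undecoded levels.** Fix $\xi>0$, and let $t$ be the first time with $U_t\ge\xi$, if there is one. Every $i$ with $U_{t_i}\ge\xi$ has $t\le t_i\le T_i$, and hence
$$\xi^2/4\le\gamma t\,b_i\le n_ib_i=r^2 .$$
The $b_i$ are distinct powers of two. There are thus at most $1+2\log_2(2r/\xi)$ such levels when $\xi\le2r$, and none when $\xi>2r$. Integrating,
$$\sum_iU_{t_i}\le\int_0^{2r}\Big(1+2\log_2\frac{2r}\xi\Big)d\xi\le8r .$$
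Since $kb_1+k^2\sqrt T=o(r)$, inequality (5) gives $\mathbb EX\le32r+o(r)$.

**Step 5: Aggregation.** Let $\psi(z)=\operatorname{clip}_1(Tz)$ and $\eta=\sqrt{(\log N)/T}$. Give each expert $f$ the weight
$$W_t(f)=\prod_{l\le t}\big(1+\eta\psi(q_l-f_l)e_l\big).$$
Choose $q_t\in[0,1]$ with $\sum_fW_{t-1}(f)\psi(q_t-f_t)=0$. A root exists because this sum is continuous, nonpositive at $0$ and nonnegative at $1$.

The total weight stays equal to $N$. Taking logarithms shows that every expert satisfies
$$\sum_t\psi(q_t-f_t)e_t\le\frac{\log N}\eta+\eta T=2\sqrt{T\log N}.$$
By (4), every expert also satisfies
$$\sum_t\ell^{\rm cov}_t(q_t)\le\sum_t\big[\psi(q_t-f_t)\Delta_t+2d_t\mathbf 1\{f_t\ne\theta_t\}\big]+2 .$$

For each fixed expert, replacing $(\Delta_t,d_t)$ by $(e_t,\mu_t)$ changes the right side by a martingale with increments bounded by $3$. The expected maximum of these $N$ martingales is $O(\sqrt{T\log N})=o(r)$. We may therefore use the expert from Step 1, which gives
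$$\mathbb E\sum_t\ell_t^{\rm cov}(q_t)\le2\mathbb EX+o(r)\le65r.$$
Since $|q_t-\theta_t|\le1$, we also have $\ell^{\rm Q}_t(q_t)\le\ell_t^{\rm cov}(q_t)$.

### C.3 Lower Bound with One-Bit Feedback

**Step 1: The streams.** Draw $z_1,\dots,z_k$ independently and uniformly. Put $\delta_j=\frac15\sqrt{vb_j/n_j}$. For $t\in I_j$, let $d_t=\delta_j$ if $t\in S_{z_j}$, and $d_t=\gamma\delta_j$ otherwise.

Given the codewords, the scores are independent. Score $s_t$ has masses $p-d_t\theta_t$, $d_t$ and $\alpha-d_t(1-\theta_t)$, spread uniformly on $[-1,0]$, $[0,1]$ and $[1,2]$ respectively. Thus
$$F_t(q)=p+d_t(q-\theta_t)\qquad\text{for }q\in[0,1].$$

Call round $t$ *wrong* if $\mathbf 1\{q_t>1/2\}\ne\theta_t$. In a wrong round, both losses are at least $d_t/8$. By conditioning on the algorithm's randomness, we may assume that it is deterministic.

**Step 2: The bits reveal little about $z_i$.** Fix $i$ and all the other codewords. Compare the stream with a reference stream in which $S_{z_i}$ is replaced by the empty set. The distribution functions differ only in rounds of $S_{z_i}$. The difference is at most $\gamma\delta_j$ in $I_j$ for $j<i$, and at most $\delta_i$ in $I_i$.

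A difference of at most $\xi$ contributes at most $2\xi^2/v$ to the KL divergence of the bit. For $q_t\in[0,1]$, this is the $\chi^2$ bound, since $F_t(q_t)=p+o(1)$. For other thresholds, the bit is obtained from the bit at $0$ or $1$ through a channel common to both streams, so data processing applies.

By the chain rule and (P1), the divergence of the first $T_i$ bits from their reference law is at most
$$\frac{2.2}v\Big(\gamma^2\sum_{j<i}n_j\delta_j^2+n_i\delta_i^2\Big)=\frac{2.2}{25}\Big(\gamma^2\sum_{j<i}b_j+b_i\Big)\le0.18\,b_i .$$

Let $a_t=\mathbf 1\{t\in I_i,\ q_t>1/2\}$ for $t\le T_i$. Under the reference law, $a$ is independent of $z_i$. By (P2), $z_i$ is then exceptional for $a$ with probability at most $T2^{-b_i}$. Data processing for this event bounds its true probability by
$$\frac{0.18\,b_i+\log2}{b_i\log2-\log T}\le\frac12 .$$

**Step 3: The cost of a phase.** Suppose that $z_i$ is not exceptional for $a$. There are two cases.

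- Suppose $\sum_ta_t\ge|I_i|/2$. By (P1), at most $1.1k\gamma|I_i|\le|I_i|/4$ rounds of $I_i$ have $\theta_t=1$. At least $|I_i|/4$ rounds are then wrong, each with $d_t=\gamma\delta_i$.
- Suppose $\sum_ta_t<|I_i|/2$. Then $\sum_{t\in S_{z_i}}a_t\le\gamma|I_i|/2+2r+2b_i\le0.65\gamma|I_i|$. By (P1), at least $\gamma|I_i|/4$ rounds of $S_{z_i}\cap I_i$ are wrong, each with $d_t=\delta_i$.

In either case, the loss in $I_i$ is at least
$$\gamma|I_i|\delta_i/32\ge n_i\delta_i/64=\sqrt v\,r/320.$$
This occurs with probability at least $1/2$ for each $i$. The expected total loss is therefore at least $\sqrt v\,kr/640$, and some choice of codewords attains at least this average. $\square$

## D Proof of Theorem 5.4

**Step 1: From priors to covers.** Let $\pi$ be a law on seeds and $f(\omega)\in[0,R]^T$. Suppose that every $\theta\in\Theta$ admits a law $\rho$ with $\mathbb E_\rho\mathsf d_w(f,\theta)\le a$ and $\mathrm{KL}(\rho\|\pi)\le\kappa$, where $a>0$. We claim that
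$$\log N_w(8a)\le6\kappa. \tag{6}$$

Take $n\ge2$ points of $\Theta$ at pairwise distances above $8a$. The corresponding events $\{\mathsf d_w(f,\theta)\le4a\}$ are disjoint. Each has probability at least $3/4$ under its own $\rho$, and one has probability at most $1/n$ under $\pi$. Writing $\mathrm{kl}$ for the Bernoulli divergence, data processing gives
$$\kappa\ge\mathrm{kl}(3/4,1/n)\ge(\log n)/6.$$
The last inequality follows from $\mathrm{kl}(3/4,1/2)>0.13$ when $n=2$, and from $\mathrm{kl}(3/4,1/n)\ge\frac34\log n-0.57$ when $n\ge3$. A maximal separated set is a cover, which proves (6).

**Step 2: Lower bound.** For any $r>V_{\rm score}$, Theorem 3.2 with $\lambda=1$ gives the hypothesis of Step 1 with $a=2r$ and $\kappa=4wr/v$. Thus $\log N_w(16r)\le24wr/v$ for all $w\le v/2$, and so $\mathcal E\le24r/v$.

**Step 3: Upper bound.** A one-bit algorithm is also a score-feedback algorithm, so $V_{\rm score}\le V_{\rm bit}$.

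Since $\mathcal E\le Tv/2$, we may take $\mathcal E<r\le T$. Run the coverage version with $\beta=\infty$ and the following priors. If $Tw_j>r$, let $\pi_j$ be uniform on the centers of a minimal radius-$r$ cover in $\mathsf d_{w_j}$. Otherwise, let $\pi_j$ be a point mass. Let $\rho_j$ be the point mass at a center nearest to $\theta$.

Then (3) holds with $D_j=\min(2r,Tw_j)$. Appendix B.2 uses only (3), so it gives $V_{\rm bit}\le\frac{33}vr\log_2(4T/r)+5$. Let $r\downarrow\mathcal E$.

**Step 4: Queries with independent scores.** Fix $r>\max(V_{\rm ind},1)$ and $w\le v/2$, and let $\Lambda=\lceil\log_2(RT)\rceil$. By Step 1 of Appendix A.2, some deterministic $[0,R]$-valued algorithm has expected cumulative coverage error at most $2r$ on all independent streams with path in $\Theta$.

A *query* specifies centers $c\in[0,R]^T$, a set $I\subseteq[T]$ and a density $\lambda\in(0,1]$. It runs the algorithm afresh on independent probes with centers $c_t$ and width $w$, using density $\lambda$ on $I$ and density $0$ elsewhere. The probes are null under $\pi$ and aimed at $\theta$ under $\rho$.

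Put $z_t=\operatorname{clip}_w(\theta_t-c_t)$ and $\hat z_t=\operatorname{clip}_w(q_t-c_t)$. Conditionally on earlier queries, Lemma 3.1 gives
$$\mathbb E_\rho\sum_{t\in I}|\hat z_t-z_t|\le\frac{2r}\lambda,\qquad \mathrm{KL}\le\frac{2\lambda^2}v\sum_{t\in I}z_t^2. \tag{7}$$

**Step 5: Halving the error.** Suppose the current random centers satisfy $\mathbb E_\rho\mathsf d_w(c,\theta)\le a$, where $a\ge16\Lambda r$. Set $\lambda=16\Lambda r/a$ and $I=[T]$, and give each coordinate the bracket $[0,R]$. Make $\Lambda$ queries. After each query, update every $t\in I$ as follows.

- If $|\hat z_t|\le w/2$, replace $c_t$ by $c_t+\hat z_t=q_t$ and remove $t$ from $I$.
- Otherwise, cut the bracket at $c_t$, keep the side indicated by the sign of $\hat z_t$, and move $c_t$ to its midpoint.

Suppose that all errors $|\hat z_t-z_t|$ incurred while $t\in I$ are below $w/2$. Then every cut at $t$ is correct. If $t$ is removed, then $|z_t|<w$ at that query, so the final error $|c_t-\theta_t|$ equals the last query error. If $t$ is never removed, the final error is at most $R2^{-\Lambda}\le1/T$.

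If instead some query error at $t$ is at least $w/2$, the final truncated error is at most twice that query error. By (7), the new centers therefore satisfy
$$\mathbb E_\rho\mathsf d_w(c,\theta)\le4\Lambda r/\lambda+1=a/4+1\le a/2 .$$

We next bound the divergence. The first query has $\mathbb E_\rho\sum_tz_t^2\le wa$. After it, $w|I|/2\le\sum_t|\hat z_t|$, and this sum has expectation at most $a+2r/\lambda\le9a/8$. Each later query thus has $\mathbb E_\rho\sum_{t\in I}z_t^2\le w^2\mathbb E_\rho|I|\le3wa$. The $\Lambda$ queries add divergence at most
$$\frac{6\Lambda\lambda^2wa}v=\frac{1536\,\Lambda^3r^2w}{va}.$$

**Step 6: Iteration.** Start from $c=0$ and $a=2^n\cdot16\Lambda r$, with an integer $n\ge0$ large enough that $a\ge Tw$. Apply Step 5 repeatedly, the last time with $a=16\Lambda r$. The final expected distance is at most $8\Lambda r$. By the chain rule, the total divergence is at most $192\Lambda^2rw/v$.

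The final centers are a function of the seeds alone, so (6) applies and gives
$$\log N_w(64\Lambda r)\le1152\,\Lambda^2rw/v .$$
This holds for every $w\le v/2$. Hence $\mathcal E\le1152\Lambda^2r/v$, and letting $r\downarrow\max(V_{\rm ind},1)$ completes the proof. $\square$
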